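\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\reals}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REL}{\mathrm{REL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\msg}{\mathrm{msg}}
\newcommand{\Seal}{\mathrm{Box}}
\newcommand{\hard}{\mathrm{NP}\not\subseteq\mathrm{P/poly}}

\title{\bf Online Improper Learning Beyond Convex Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

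\begin{document}
\maketitle

\begin{abstract}
An approximation algorithm for a linear optimization problem suffices to learn it online. We show that this can be exponentially stronger than learning over a convex relaxation. Assuming $\hard$, we give a class of minimization instances over subsets of $\{0,1\}^d$ that has a polynomial-time $(1+o(1))$-approximation for all non-negative costs, and hence an efficient online learner with the same factor, while every efficiently solvable convex relaxation has gap $2^{d^{\Omega(1)}}$. Conversely, any approximation algorithm yields a relaxation with gap $2^{O(d\log d)}$. On the same instances, when losses may be signed, every efficient learner that decides from the cumulative loss alone loses a factor $d^{\Omega(1)}$. This covers follow-the-perturbed-leader and follow-the-regularized-leader.
\end{abstract}

\section{Introduction}

When the offline version of a linear learning problem is NP-hard, there are two general ways to obtain an efficient online algorithm. The first replaces the decision set by a convex relaxation, runs follow-the-perturbed-leader (FTPL) \citep{KV05} or follow-the-regularized-leader (FTRL) over it, and rounds \citep{FHT13}. The second uses an approximation algorithm as a black box. It was introduced by \citet{KKL09}, accelerated by \citet{Garber17}, and brought to $O(\log T)$ oracle calls per round by \citet{HHLL18}.

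The two approaches look close. One algorithm of \citet{HHLL18} runs continuous multiplicative weights over a convex superset of the target set, and cuts this superset whenever the oracle refutes the current point. It therefore builds a relaxation as it goes, but the relaxation depends on the losses seen so far. Could the cutting be done once and for all? If so, every approximation algorithm for a linear objective would come with a convex relaxation of similar quality, and the classical online algorithms would be all that one needs.

\subsection{Our Results}

We answer this question negatively. We construct one covering problem $\Pi$, with solutions in $\{0,1\}^d$, on which the approaches behave as in Table~\ref{tab:results}.

\begin{table}[htp]
\caption{Factors achievable in polynomial time on $\Pi$. The lower bounds assume $\hard$.}
\label{tab:results}
\begin{center}
\begin{tabular}{|c|c|c|}
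\hline
Method & factor & reference\\
\hline\hline
approximation oracle & $\le 1+d^{-1/80}$ & Theorem~\ref{thm:oracle}\\
\hline
learner of \citet{HHLL18} with this oracle & $\le 1+d^{-1/80}$ & Corollary~\ref{cor:learn}\\
\hline
any convex relaxation & $>2^{d^{1/80}}$ & Theorem~\ref{thm:gap}\\
\hline
any cumulative learner (signed losses) & $>d^{1/80}$ & Theorem~\ref{thm:learner}\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{itemize}
\item The main result is the bound for relaxations. It applies to every convex superset of the solutions whose optimal value can be estimated efficiently. Linear programs, semidefinite programs and bodies with efficient separation oracles are special cases. It is not a black-box bound: the relaxation may use the full description of the instance and the code of the oracle.

\item An exponential gap is the worst that can happen. Every $0/1$ covering problem with an approximation oracle has an efficiently solvable relaxation with gap $2^{O(d\log d)}$ (Theorem~\ref{thm:upper}). The worst-case price of convexity is thus $2^{d^{\Theta(1)}}$.

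\item A \emph{cumulative} learner chooses its play from the round number and the sum of the past losses. With an exact oracle, FTPL is such a learner and handles signed losses. Our bound shows that with a nearly exact oracle no choice of perturbation, regularizer or preprocessing can replace it. Some further dependence on the history, such as the refining domain of \citet{HHLL18}, is necessary.
\end{itemize}

The problem $\Pi$ is built for the separation, and we have not optimized the exponent. It is a promise problem: all algorithms, in both the upper and the lower bounds, need to work only on legal instances.

\subsection{Our Techniques}

Let $n=d^{\Omega(1)}$ be a size parameter. Our oracle errs by a factor of at most $1+1/n$. We force a relaxation to make this error $n^2$ times in the same direction. To do so we walk through pairs of an instance and a cost vector, using two kinds of moves. One kind fixes the instance and either lowers the costs or spreads them without changing their mean. The value of a relaxation is monotone and concave, so such a move cannot increase it on average. The other kind fixes the costs and changes the instance in a way that no small circuit can detect. Such a move can delete the best solution. Along the walk the optimum grows exponentially and the relaxation cannot follow.

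The difficulty is to keep every instance approximable at \emph{all} cost vectors. We use two gadgets.

The first is a \emph{switch}. The costs display a secret that the oracle needs, and lowering the costs can erase it. Every way of erasing the secret also creates a cheap solution, except for one way that encodes the satisfying assignment of a hard formula. That exception reveals the next secret. The oracle therefore always has something to work with, although nobody can compute the next step of the walk.

The second is a \emph{grid}, on which the optimum is paid. Monotone moves alone cannot give a gap above $d$, because the bottleneck value is monotone, easy to compute, and within a factor $d$ of the optimum. To pass this barrier we move the relevant coordinates. A mean-preserving move concentrates their cost on a slightly smaller set. A monotone move then hides this set among fresh coordinates, restoring its size at the higher price. A list-decodable code ensures that costs which single out the hidden set also reveal it to the oracle.

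\subsection{Related Work}

\citet{KKL09} observed that FTPL can fail when it is fed a particular approximation algorithm. This leaves open whether a different efficient rule applied to the cumulative loss would succeed. Many standard algorithms are such rules \citep{ALST14}, and without computational constraints mirror descent is nearly optimal in great generality \citep{SST11}. \citet{HK16} and \citet{PKQA26} separate online learning from offline optimization for non-linear problems. Our problem is easy both offline and online.

For constraint satisfaction, the unique games conjecture implies that a semidefinite relaxation is optimal among efficient algorithms \citep{Rag08}. Lower bounds on extended formulations \citep{Rot17,LRS15} limit the size of linear and semidefinite programs, but do not exclude other tractable convex sets. The matching polytope is an example. \citet{BLN21} design algorithms from approximate separation rather than from a fixed convex relaxation. We are not aware of an earlier result that gives a super-polynomial gap for all tractable relaxations of an approximable linear problem.

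Our proof borrows from lower bounds in mechanism design. Hiding a violation of monotonicity between two inputs is due to \citet{CIL12}, in an oracle model. Amplifying a small loss by alternating convexity with indistinguishability is in the spirit of \citet{DV11}, who obtain polynomial gaps for submodular valuations. \citet{DV12} make such arguments computational with list-decodable codes and Unique-SAT, as we do. Our switch is related to the slice functions of \citet{Ber82}. The loops in Section~\ref{sec:learners} are a circulation argument, of the kind used for another notion of regret by \citet{SFJ26}.

\section{Preliminaries}

We identify sets with their indicator vectors and write $v(X)=\sum_{e\in X}v_e$. Inequalities between vectors are coordinatewise, $a_+=\max\{a,0\}$, and $\oplus$ is bitwise exclusive or. For a sufficiently large integer $n$, put
\[
L=n^2+1,\qquad M=n+L,\qquad m=q^3,\qquad \Delta=\lfloor m/(4L)\rfloor,\qquad \ell=mM^2,\qquad k=\ell(n+1),
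\]
where $q$ is the least prime with $q\ge 64nM(8L)^4$.

\paragraph{Locks.}
A \emph{lock} is a Boolean formula, described by $n$ bits, with at most one satisfying assignment. This assignment, padded with zeros to $n$ bits, is its \emph{key}. A lock with no key is \emph{empty}. A \emph{test of size $s$} is a distribution over circuits of size at most $s$, each of which outputs a fixed-point number in $[-s,s]$. We identify a test with its expected output.

\begin{lemma}\label{lem:locks}
Assume $\hard$. For every polynomial $s$ and infinitely many $n$, there are a distribution $\Y$ on locks with a key and a distribution $\N$ on empty locks such that every test $G$ of size $s(n)$ satisfies $|\E_{\Y}G-\E_{\N}G|\le 1/s(n)$.
\end{lemma}

These distributions need not be efficiently samplable. The lemma is a standard consequence of \citet{VV86} and the minimax argument of \citet{LY94}. We prove it in Appendix~\ref{app:locks}.

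\paragraph{A list-decodable code.}
Given a code $c_\rho:\{0,1\}^n\to\Z_\rho^m$ and a string $w$, the sets
\[
O_\tau(w)=\{(i,\,c_\rho(w)_i+\tau):i\in[m]\},\qquad \tau\in\Z_\rho,
\]
partition $[m]\times\Z_\rho$. We say that $Z\subseteq[m]\times\Z_\rho$ \emph{exposes} $w$ if $|Z\cap O_\tau(w)|>|Z|/\rho+\Delta$ for some $\tau$.

\begin{lemma}\label{lem:code}
For each $2\le\rho\le M$ there is a code $c_\rho$, computable in time $\poly(n)$, such that the strings exposed by any given $Z$ can be listed in time $\poly(n)$.
\end{lemma}

We fix these codes from now on. They are extractor codes in the sense of \citet{TZ04}, obtained by a standard concatenation. The proof is in Appendix~\ref{app:code}.

\section{Oracles, Relaxations and Cumulative Learners}\label{sec:setting}

A \emph{covering problem} is a set of strings $I$, called legal instances. Each specifies a dimension $d$, polynomially related to its length, and a nonempty set $\K_I\subseteq\{0,1\}^d$. For $v\in\reals^d_+$ let $\OPT_I(v)=\min_{x\in\K_I}v^\top x$. An \emph{$\alpha$-approximation oracle} is a polynomial-time algorithm that, given a legal $I$ and a rational $v\ge0$, returns $x\in\K_I$ with $v^\top x\le\alpha\OPT_I(v)$.

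\paragraph{Relaxations.}
A \emph{relaxation} assigns a convex set $\Q_I\supseteq\K_I$ to each legal $I$. Its value is $\REL_I(v)=\inf_{x\in\Q_I}v^\top x$. It has \emph{gap} $C$ if $\OPT_I(v)\le C\cdot\REL_I(v)$ for all legal $I$ and all $v\ge0$.

\begin{definition}[Tractable relaxation]
A relaxation is \emph{tractable} if a randomized algorithm, given a legal $I$, a rational $v\ge 0$ and $\epsilon>0$, estimates $\REL_I(v)$ to within $\epsilon\REL_I(v)+2^{-1/\epsilon}$ with probability at least $2/3$, in time polynomial in the input length and $1/\epsilon$.
\end{definition}

The two error terms accommodate both sampling methods and the ellipsoid method. We do not ask for an optimal point or for a rounding procedure. Our lower bounds also allow polynomial advice.

\paragraph{Online improper learning.}
In round $t\in[T]$ the learner plays $x_t$ and then sees a loss vector $f_t\in[-1,1]^d$. Write $F_t=f_1+\dots+f_t$. To handle signed losses we let the learner buy more than a solution: it plays in
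\[
\K_I^U=\{x\in[0,U]^d: x\ge x'\text{ for some }x'\in\K_I\},\qquad U=\poly(d).
\]
A learner \emph{achieves factor $C$} if it runs in time $\poly(d,T)$ and, for some constant $\gamma\in(0,1]$,
\begin{equation}\label{eq:regret}
\E\sum_{t=1}^T f_t^\top x_t\le C\cdot\OPT_I(F_T)+\poly(d)\,T^{1-\gamma}
\end{equation}
for every legal $I$ and every fixed loss sequence with $F_1,\dots,F_T\ge0$.

\begin{definition}[Cumulative learner]
A learner is \emph{cumulative} if $x_t=\pi(I,T,t,F_{t-1},\omega)$, where $\pi$ is computable in time $\poly(d,T)$ and $\omega$ is a random string drawn before the game.
\end{definition}

We use the following consequence of \citet[Theorem~5.3]{HHLL18}. Let $\K,\K^*\subseteq[0,2]^d$ be compact, and suppose that for each $v\in\reals^d$ an oracle returns $x\in\K$ with $v^\top x\le\min_{x^*\in\K^*}v^\top x^*$. Then an efficient learner playing in $\K$ has expected regret $\widetilde O(d^2\sqrt T)$ against $\K^*$ on losses in $[-1,1]^d$. If the losses are non-negative, the oracle is needed only for $v\ge0$.

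\section{A Covering Problem with a Nearly Exact Approximation Oracle}\label{sec:problem}

We now define $\Pi$. Its ground set consists of one grid and $L$ switches.

\subsection{The Grid}

The grid is $[m]\times[M]$, viewed as $m$ columns of $M$ cells. A \emph{layout} of width $\rho$ chooses $\rho$ distinct cells in each column and labels them bijectively by $\Z_\rho$. It is encoded by $\ell$ bits. We use the letter $P$ for a layout, for its encoding, and for its set of cells. The labels identify $P$ with $[m]\times\Z_\rho$, so we regard each $O_\tau(w)$ as a subset of $P$.

Fix a layout $P$, an integer $D\in[\Delta,m]$, and locks $\phi^-,\phi^+$ of which at most one has a key. The family $\F(P,D,\phi^-,\phi^+)$ consists of the subsets $X$ of the grid whose set of skipped cells $Z=P\setminus X$ satisfies
\[
\begin{array}{ll}
|Z|\le\rho D, & \text{if both locks are empty;}\\[2pt]
|Z|\le\rho D\ \text{ and }\ |Z\cap O_\tau(w)|\le D+\Delta\ \text{ for all }\tau, & \text{if $\phi^-$ has key $w$;}\\[2pt]
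|Z|\le\rho D\ \text{ or }\ |Z\setminus O_0(w)|\le(\rho-1)(D-\Delta), & \text{if $\phi^+$ has key $w$.}
\end{array}
\]
Thus a key of $\phi^-$ adds hidden constraints, and a key of $\phi^+$ adds hidden solutions.

\begin{lemma}\label{lem:grid}
Given $P,D,\phi^-,\phi^+$ and $v\ge0$, one can find in polynomial time a member of $\F(P,D,\phi^-,\phi^+)$ whose cost is at most $\rho/(\rho-1)$ times the minimum.
\end{lemma}

\begin{proof}
Sort $P$ by decreasing cost. Apply Lemma~\ref{lem:code} to every prefix, and try each listed string in both locks. If a key is found, we can optimize exactly. For $\phi^-$ the allowed sets $Z$ form a truncated partition matroid, so the greedy algorithm maximizes $v(Z)$. For $\phi^+$ we solve each alternative by sorting.

Otherwise let $Z$ be the prefix of length $\rho D$, and return $X=P\setminus Z$. This is optimal subject to $|Z|\le\rho D$, which settles the case of two empty locks. If $\phi^-$ has key $w$, then $Z$ does not expose $w$, so $X$ is feasible and hence optimal.

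Suppose $\phi^+$ has key $w$. For $t\ge0$ the set $Z_t=\{e\in P:v_e>t\}$ is a prefix and does not expose $w$. Hence $|Z_t\setminus O_0(w)|\ge\frac{\rho-1}{\rho}|Z_t|-\Delta$. The least cost under the second alternative is therefore
\[
\int_0^\infty\big(|Z_t\setminus O_0(w)|-(\rho-1)(D-\Delta)\big)_+\,dt
\ \ge\ \frac{\rho-1}{\rho}\int_0^\infty\big(|Z_t|-\rho D\big)_+\,dt
\ =\ \frac{\rho-1}{\rho}\,v(X).\qedhere
\]
\end{proof}

\subsection{The Switches}

A \emph{box} is a tuple of locks $(\phi_{i,\beta})_{i\in[\ell],\beta\in\{0,1\}}$. A key of the box is a string $(\mu,w_1,\dots,w_\ell)\in\{0,1\}^k$ such that $\mu\in\{0,1\}^\ell$ and each $w_i$ is the key of $\phi_{i,\mu_i}$. We only use boxes with at most one key. If a box $A$ has a key, its \emph{message} is $\msg(A)=\mu$. Otherwise $A$ is \emph{empty}.

A \emph{register} has $4k$ elements: two copies of each pair $(i,\beta)\in[k]\times\{0,1\}$. To \emph{write} $\sigma\in\{0,1\}^k$ is to buy both copies of $(i,\sigma_i)$ for every $i$. To \emph{smudge} the register is to buy, for a single $i$, one copy of $(i,0)$ and one copy of $(i,1)$. Given costs, the \emph{reading} of the register is the string whose $i$-th bit is the $\beta$ for which the two copies of $(i,\beta)$ cost less in total, with ties broken toward $0$.

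\begin{lemma}\label{lem:register}
If writing $\sigma$ costs strictly less than every smudge, then $\sigma$ is the reading.
\end{lemma}

\begin{proof}
Suppose they differ in bit $i$. Then the two copies of $(i,\sigma_i)$ cost at least half the total of the four elements for this bit. The cheapest smudge at $i$ costs at most half of that total.
\end{proof}

A \emph{switch} has $k$ slots. Slot $a$ has two registers, $(a,0)$ and $(a,1)$. To \emph{open} the switch with value $y\in\{0,1\}^k$ is to write, in every slot, two strings whose exclusive or is $y$. To \emph{close} it with pattern $u\in\{0,1\}^k$ is to smudge register $(a,u_a)$ for every $a$. The cheapest opening with a given value can be found bit by bit. The cheapest closing, with or without a prescribed pattern, can be found slot by slot.

\subsection{The Problem and Its Oracle}

An instance specifies, for every $j\in[L]$, a width $\rho_j\in[n+1,M]$, boxes $A_j,B_j$, and locks $\phi_j^-,\phi_j^+$ of which at most one has a key. Stage $j$ is \emph{live} if $B_1,\dots,B_{j-1}$ and $A_j,\dots,A_L$ all have keys. Put $D_j=2j\Delta\le m/2$. For a live stage, with the convention $\msg(B_0)=0$, put
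\[
P_j=\msg(A_j)\oplus\msg(B_{j-1}),\qquad \F_j=\F(P_j,D_j,\phi_j^-,\phi_j^+).
\]

\begin{definition}[The problem $\Pi$]\label{def:problem}
An instance $I$ is \emph{legal} if every live stage $j$ satisfies the following:
\begin{enumerate}
\item $P_j$ is a layout of width $\rho_j$;
\item $B_b$ is empty for all $b>j$;
\item if $B_j$ has a key, then $j<L$ (so stage $j+1$ is live) and $\F_j\subseteq\F_{j+1}$.
\end{enumerate}
The set $\K_I$ has two kinds of members.
\begin{itemize}
\item An \emph{escape} closes one switch $b$ with a pattern that is not a key of $B_b$, and buys nothing else.
\item A \emph{stage-$j$ solution}, for a live stage $j$, closes each switch $b<j$ with the key of $B_b$, opens each switch $b\ge j$ with the key of $A_b$, and buys a member of $\F_j$.
\end{itemize}
\end{definition}

The dimension is $d=mM+8Lk^2=O(n^{78})$. We take $n$ large enough that $n/4\ge d^{1/80}$. The bounds in Table~\ref{tab:results} then follow from the bounds below, which are stated in terms of $n$.

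\begin{algorithm}[htbp]
\caption{Approximation Oracle for $\Pi$}\label{alg:oracle}
\begin{algorithmic}[1]
\REQUIRE Legal instance $I$, costs $v\ge0$
\FOR{$b=1$ \TO $L$}
\STATE Find a cheapest closing of switch $b$. If its pattern is the key of $B_b$, record this key
\STATE In each slot of switch $b$, if the exclusive or of the two readings is the key of $A_b$, record this key
\STATE Form a cheapest escape at switch $b$
\ENDFOR
\FOR{each $j$ such that the keys of $B_1,\dots,B_{j-1},A_j,\dots,A_L$ are recorded}
\STATE Form a stage-$j$ solution, choosing its switch part optimally and its grid part by Lemma~\ref{lem:grid}
\ENDFOR
\RETURN the cheapest solution formed
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:oracle}
Algorithm~\ref{alg:oracle} is a $(1+1/n)$-approximation oracle for $\Pi$.
\end{theorem}

\begin{proof}
If the cheapest closing of switch $b$ is not an escape, its pattern is the unique key of $B_b$, and a cheapest escape is obtained by changing the pattern in one slot. So all steps take polynomial time, and all solutions formed are feasible. If some escape is optimal we are done.

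Otherwise let $X$ be an optimal solution, of stage $j$. It is strictly cheaper than every escape. Let $X_b$ be its part in switch $b$, and let $\kappa_b$ be the cost of the cheapest closing of that switch. Whenever $\kappa_b\le v(X_b)$, this closing cannot be an escape, so $B_b$ has a key and the algorithm records it. In particular this happens for every $b<j$.

Now let $b\ge j$ and suppose $\kappa_b>v(X_b)$. In some slot, $X$ pays strictly less than every smudge of either register. By Lemma~\ref{lem:register}, the two strings it writes there are the readings. Hence the algorithm records the key of $A_b$. This case holds for every $b>j$, because $B_b$ is empty.

It remains to consider switch $j$. If $\kappa_j>v(X_j)$, all keys for stage $j$ are recorded. If $\kappa_j\le v(X_j)$, all keys for stage $j+1$ are recorded. In that case replacing $X_j$ by the cheapest closing gives a stage-$(j+1)$ solution of no greater cost, since $\F_j\subseteq\F_{j+1}$. Either way the algorithm treats a stage that contains an optimal solution. As every width is at least $n+1$, Lemma~\ref{lem:grid} completes the proof.
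\end{proof}

\begin{corollary}\label{cor:learn}
On $\Pi$, the learner of \citet{HHLL18} achieves factor $1+1/n$, with $U=2$ and additive term $\widetilde O(d^2\sqrt T)$. If the losses are non-negative, it can play in $\K_I$ itself.
\end{corollary}

\begin{proof}
Let $\alpha=1+1/n$. Given $v\in\reals^d$, run Algorithm~\ref{alg:oracle} on $v_+$ and set to $2$ every coordinate where $v$ is negative. Since $\alpha\le2$, the result $x\in\K_I^2$ satisfies $v^\top x\le\alpha v^\top x^*$ for all $x^*\in\K_I$. Apply the result quoted in Section~\ref{sec:setting} with $\K^*=\alpha\K_I$.
\end{proof}

\section{An Exponential Gap for Tractable Relaxations via a Hybrid Argument}\label{sec:gap}

\begin{theorem}\label{thm:gap}
If $\hard$, then $\Pi$ has no tractable relaxation with gap $2^{n-4}$.
\end{theorem}

We first define distributions $\D_1,\dots,\D_L$ on pairs $(I,v)$ along which the optimum grows. We then show that a monotone concave test cannot grow along them.

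\subsection{The Hard Distributions}

We use two schedules of widths and prices. The \emph{drifting} schedule has $\rho_j=n+1$ and $p_j=(1+1/n)^{j-1}$. The \emph{widening} schedule, needed in Section~\ref{sec:learners}, has $\rho_j=n+j$ and $p_j=1$. In both, put
\[
H=Mm\,p_L,\qquad h_j=p_j\rho_j(m-D_j)\in[2,H],\qquad V=\{0,p_1,\dots,p_L,H\}^d.
\]
Since $D_L\le m/2$,
\begin{equation}\label{eq:growth}
h_L/h_1\ge 2^{n-1}\quad\text{(drifting)},\qquad\qquad h_L/h_1\ge n/2\quad\text{(widening)}.
\end{equation}

Let $\Y,\N$ be distributions as in Lemma~\ref{lem:locks}. A sample from $\Seal(\bot)$ consists of $2\ell$ independent locks from $\N$. A sample from $\Seal(\mu)$ is the same, except that the $\ell$ locks $\phi_{i,\mu_i}$ come from $\Y$. It has a unique key, with message $\mu$. A register \emph{displays} $\sigma$ if the elements that write $\sigma$ cost $0$ and its other elements cost $H$. It is \emph{blank} if all its elements cost $0$.

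The distribution $\D_j$ is generated as follows, with independent randomness in each choice.
\begin{itemize}
\item \emph{Grid.} Choose a uniform layout $P$ of width $\rho_j$. In each column choose $n+j-\rho_j$ further cells uniformly and call them \emph{spent}. The remaining $L-j$ cells are the \emph{reserve}. Spent cells cost $0$, cells of $P$ cost $p_j$, and reserve cells cost $H$. Draw all locks $\phi_b^\pm$ from $\N$.
\item \emph{Switches $b<j$.} Draw $A_b\sim\Seal(\bot)$ and $B_b\sim\Seal(\nu_b)$ for a uniform $\nu_b$. Let $u$ be the key of $B_b$. In each slot $a$, register $(a,u_a)$ is blank and the other register displays a uniform string.
\item \emph{Switches $b\ge j$.} Draw $B_b\sim\Seal(\bot)$ and $A_b\sim\Seal(\mu_b)$, where $\mu_j=P\oplus\nu_{j-1}$ (with $\nu_0=0$) and $\mu_b$ is uniform for $b>j$. Each slot displays a uniform pair of strings whose exclusive or is the key of $A_b$.
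\end{itemize}

\begin{lemma}\label{lem:value}
For every $(I,v)$ in the support of $\D_j$, the instance $I$ is legal and $\OPT_I(v)=h_j$.
\end{lemma}

\begin{proof}
Only stage $j$ is live, its layout is $P$, and $B_j,\dots,B_L$ are empty. So $I$ is legal. Every escape smudges a register that is not blank, and costs at least $H$. The best stage-$j$ solution pays nothing in the switches and buys $\rho_j(m-D_j)$ cells of $P$.
\end{proof}

\subsection{Passing from One Stage to the Next}

Let $\eta=1/(4L)$. Consider two conditions on a test $G(I,v)$, each required only for legal $I$ and for cost vectors in $V$:
\begin{itemize}
\item[(M)] $G(I,v')\le G(I,v)+\eta$ whenever $v'\le v$;
\item[(C)] $\E\,G(I,v')\le G(I,v)+\eta$ whenever $v'$ is random with mean $v$.
\end{itemize}

\begin{lemma}\label{lem:chain}
Assume $\hard$, and let $G$ be a family of tests of size $\poly(n)$. Suppose that $G$ satisfies (M) for the widening schedule, or both (M) and (C) for the drifting schedule. Then for infinitely many $n$ one can choose $\Y,\N$ so that, for that schedule,
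\[
\E_{\D_L}G\le\E_{\D_1}G+1.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:locks} with a polynomial $s$ that exceeds both the size of $G$ and $2L(2\ell+4)$. Suppose that, conditionally on some auxiliary variables, one lock in $I$ has law $\Y$ or $\N$ and is independent of the rest of $(I,v)$. A \emph{swap} replaces it with a fresh sample from the other law. Fixing everything else turns $G$ into a test on this lock, so a swap changes $\E G$ by at most $1/s$. This does not require $I$ to be legal.

Fix $j<L$ and draw $(I,v)\sim\D_j$. We turn it into a sample of $\D_{j+1}$ in five steps. For the widening schedule, skip Steps 1 and 2 and set $S=P$.

\emph{Step 1: add hidden constraints.} Swap $\phi_j^-$ to $\Y$, and let $w$ be its key. The instance is still legal.

\emph{Step 2: concentrate the costs.} Choose $\tau\in\Z_{n+1}$ uniformly. Make the cells of $O_\tau(w)$ spent, and raise the cost of $S=P\setminus O_\tau(w)$ to $p_{j+1}=(1+1/n)p_j$. Each cell of $P$ becomes spent with probability $1/(n+1)$, so its expected cost is unchanged. The instance does not depend on $\tau$. By (C), $\E G$ increases by at most $\eta$.

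In both schedules $S$ now has $\rho_{j+1}-1$ cells in each column, all of cost $p_{j+1}$. Moreover
\begin{equation}\label{eq:skip}
|S\setminus X|\le(\rho_{j+1}-1)(D_j+\Delta)=(\rho_{j+1}-1)(D_{j+1}-\Delta)\qquad\text{for every }X\in\F_j.
\end{equation}
For the drifting schedule this is the sum of the hidden constraints over the $n$ parts of $S$. For the widening schedule it follows from $|P\setminus X|\le\rho_jD_j$.

\emph{Step 3: make the next stage live.} Swap $\phi_{j+1}^+$ to $\Y$, and let $w'$ be its key. Build a layout $P'$ of width $\rho_{j+1}$ as follows. In column $i$, give the label $c_{\rho_{j+1}}(w')_i$ to a uniform reserve cell, and give the other labels to the cells of $S$ in a uniform order. Then, with respect to the labels of $P'$,
\begin{equation}\label{eq:hidden}
S=P'\setminus O_0(w').
\end{equation}
Put $\nu_j=P'\oplus\mu_{j+1}$ and use $\ell$ swaps to turn $B_j$ into a sample of $\Seal(\nu_j)$. The costs do not change in this step.

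The live stages are now $j$ and $j+1$, with layouts $P$ and $P'$. By \eqref{eq:skip} and \eqref{eq:hidden}, each member of $\F_j$ satisfies the second alternative in the definition of $\F_{j+1}$. The boxes $B_{j+1},\dots,B_L$ are empty. Hence the instance is legal.

\emph{Step 4: lower the costs.} Lower the cost of $P'\setminus S$ from $H$ to $p_{j+1}$. Let $u$ be the key of $B_j$, and make register $(a,u_a)$ of switch $j$ blank for every $a$. By (M), $\E G$ increases by at most $\eta$.

\emph{Step 5: remove the old stage.} Each slot of switch $j$ now displays only one string of its pair. The choice of string was made without using the randomness of the pair. The displayed strings are therefore uniform, and independent of each other and of all boxes, locks and remaining costs. In particular, given $\mu_j$, the box $A_j$ is independent of the rest of $(I,v)$. Use $\ell$ swaps to turn it into a sample of $\Seal(\bot)$. After this, $(I,v)$ depends on $P$ only through $P'$ and the set of spent cells.

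Condition on $\phi_j^-$, on $\phi_{j+1}^+$, on $\tau$ if it was drawn, and on all data of the switches other than $j$. The original layout and spent set are still uniform. Steps 2 and 3 commute with permutations of the cells within each column. So the joint law of $P'$ and the new spent set is invariant under these permutations. They act transitively on such pairs, and hence this law is uniform, whatever we conditioned on.

It follows that $\phi_j^-$ and $\phi_{j+1}^+$ are independent of each other and of the rest of $(I,v)$. Swap those drawn from $\Y$ back to $\N$. Finally, $\mu_{j+1}$ is uniform and independent of $P'$ and the spent set. We may equivalently draw $\nu_j$ uniformly and put $\mu_{j+1}=P'\oplus\nu_j$. The resulting pair has law $\D_{j+1}$.

We used at most $2\ell+4$ swaps, so $\E_{\D_{j+1}}G\le\E_{\D_j}G+2\eta+(2\ell+4)/s\le\E_{\D_j}G+1/L$. Summing over $j$ proves the lemma.
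\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Suppose a tractable relaxation has gap $C=2^{n-4}$, and use the drifting schedule. For legal $I$, the function $\REL_I$ is concave, as an infimum of linear functions. It is non-negative on $\reals_+^d$, and therefore also nondecreasing there, since a concave function that is bounded below on a ray cannot decrease along it. Thus
\[
G_0(I,v)=\log_2\big(1+C\cdot\REL_I(v)\big)
\]
is concave and nondecreasing in $v$. On $V$ it lies in $[0,\log_2(1+CdH)]$, an interval of length $\poly(n)$.

Estimate $\REL_I(v)$ with a small enough $\epsilon=1/\poly(n)$, take the median of polynomially many runs, clip it to $[0,dH]$, and substitute it into the formula for $G_0$. With a time limit on illegal inputs, this gives a test $G$ of polynomial size with $|G-G_0|\le\eta/2$ for all legal $I$ and $v\in V$. So $G$ satisfies (M) and (C). Lemmas~\ref{lem:value} and~\ref{lem:chain} give, for infinitely many $n$,
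\[
\log_2h_L\le\E_{\D_L}G_0\le\E_{\D_1}G_0+1+\eta<\log_2(2Ch_1)+2.
\]
Hence $h_L/h_1<8C=2^{n-1}$, which contradicts \eqref{eq:growth}.
\end{proof}

\section{A Lower Bound for Cumulative Learners}\label{sec:learners}

A cumulative learner need not come from a relaxation. We show that it still yields a nearly monotone estimate of the optimum, which is enough for Lemma~\ref{lem:chain}.

\begin{theorem}\label{thm:learner}
If $\hard$, then no cumulative learner achieves factor $n/4$ on $\Pi$.
\end{theorem}

\begin{proof}
Suppose $\pi$ achieves factor $C=n/4$, and let $R=\poly(d)T^{1-\gamma}$ be the additive term in \eqref{eq:regret}. Use the widening schedule, for which $H=\poly(n)$. We will choose $T=\poly(n)$ and $N=\lceil T^{1-\gamma/2}\rceil\le T/12$. Define
\[
\bar\pi(F)=\frac1T\sum_{t=1}^T\E_\omega\,\pi(I,T,t,F,\omega),
\qquad
G(I,v)=\frac1N\sum_{i=0}^{N-1}v^\top\bar\pi(iv/H).
\]
We may assume that $\pi$ takes values in $[0,U]^d$ on all inputs, and in $\K_I^U$ whenever $I$ is legal. Indeed, the oracle can check whether $\{e:x_e\ge1\}$ contains a solution, and any output that fails the check can be replaced by the all-ones vector. Sampling $t$, $i$ and $\omega$ shows that $G$ is a test of polynomial size. For legal $I$ we have $G(I,v)\ge\OPT_I(v)$.

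Each round's loss has absolute value at most $dU$. So if the time of a given step is within total variation distance $\delta$ of uniform on $[T]$, replacing the learner by $\bar\pi$ changes the expected loss of that step by at most $2dU\delta$.

\emph{An upper bound on $G$.} Fix $v\in V$. Wait for a number of rounds drawn uniformly from $\{0,\dots,T-N\}$, and then present $v/H$ for $N$ rounds. All other losses are zero. The time of each step is within distance $N/T$ of uniform, and $F_T=Nv/H$. Thus \eqref{eq:regret} gives
\begin{equation}\label{eq:upperG}
G(I,v)\le C\cdot\OPT_I(v)+H\left(\frac RN+\frac{2dUN}{T}\right).
\end{equation}

\emph{Monotonicity of $G$.} Let $v'\le v$ be in $V$. Consider the loop that presents each of $v'/H$, $(v-v')/H$ and $-v/H$ for $N$ rounds, in this order. Its partial sums are non-negative and its total is zero. The loss of $\bar\pi$ on the first leg is $NG(I,v')/H$. On the second leg it is non-negative. On the third it is
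\[
-\sum_{i=1}^N(v/H)^\top\bar\pi(iv/H)\ge-NG(I,v)/H-dU.
\]
Wait for a number of rounds drawn uniformly from $\{0,\dots,3N-1\}$, and repeat the loop $J=\lfloor T/(3N)\rfloor-1\ge T/(6N)$ times. All other losses are zero. For each step of the loop, its time in a uniformly chosen repetition is uniform on an interval of $3NJ\ge T-6N$ rounds. Since $F_T=0$, \eqref{eq:regret} gives
\[
J\left(\frac NH\big(G(I,v')-G(I,v)\big)-dU-\frac{36dUN^2}{T}\right)\le R,
\]
and therefore
\begin{equation}\label{eq:monoG}
G(I,v')\le G(I,v)+H\left(\frac{dU}{N}+\frac{36dUN}{T}+\frac{6R}{T}\right).
\end{equation}

The error terms in \eqref{eq:upperG} and \eqref{eq:monoG} are at most $\poly(n)T^{-\gamma/2}$. Choose $T=\poly(n)$ so that both are at most $\eta$. Then $G$ satisfies (M). By Lemmas~\ref{lem:value} and~\ref{lem:chain}, for infinitely many $n$,
\[
h_L\le\E_{\D_L}G\le\E_{\D_1}G+1\le Ch_1+2\le(n/4+1)h_1.
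\]
This contradicts \eqref{eq:growth}.
\end{proof}

\section{A Relaxation with Exponential Gap via Smoothing}\label{sec:upper}

After Theorem~\ref{thm:gap} one may wonder whether a finite gap is always possible. It is. We smooth the bottleneck value on a logarithmic scale until it becomes concave.

\begin{theorem}\label{thm:upper}
Every covering problem with an $\alpha$-approximation oracle, for any finite $\alpha$, has a tractable relaxation with gap $2^{O(d\log d)}$.
\end{theorem}

\begin{proof}
By querying $0/1$ costs we can decide whether a given set contains a solution. If $0\in\K_I$, take $\Q_I=\reals^d_+$. Otherwise we can compute
\[
b(y)=\min_{X\in\K_I}\max_{i\in X}y_i,\qquad y\in\reals^d.
\]
This function is nondecreasing and satisfies $b(y+t\mathbf 1)=b(y)+t$, so it is $1$-Lipschitz in the $\ell_\infty$ norm. For $v>0$ we have $e^{b(\ln v)}\le\OPT_I(v)\le d\,e^{b(\ln v)}$.

Let $\xi$ have independent standard logistic coordinates, and put $\psi(y)=\E\,b(y+d\xi)$. Then $\psi$ is smooth, $r=\nabla\psi$ is a probability vector, and $(\nabla^2\psi)\mathbf 1=0$. The density $\lambda$ of the noise $d\xi$ satisfies $|\partial_j\lambda|\le\lambda/d$. Since $r_i(y)=\int\partial_ib(z)\lambda(z-y)\,\mathrm dz$ and $\partial_ib\ge0$, we get $|\partial_{ij}\psi|\le r_i/d$. By symmetry, $|\partial_{ij}\psi|\le\sqrt{r_ir_j}/d$.

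Put $\Lambda=d(1+\ln 2d)$ and $g(v)=\exp(\psi(\ln v)-\Lambda)$ for $v>0$. The second derivative of $g$ at $v$ in the direction $(a_iv_i)_i$ equals $g(v)$ times
\[
a^\top(\nabla^2\psi)a+(r^\top a)^2-\sum_ir_ia_i^2.
\]
This expression does not change when a multiple of $\mathbf 1$ is added to $a$, so assume $r^\top a=0$. It is then at most $\frac1d(\sum_i\sqrt{r_i}|a_i|)^2-\sum_ir_ia_i^2\le0$, by Cauchy--Schwarz. Hence $g$ is concave. It is also nondecreasing and homogeneous of degree one.

From $\Pr[|\xi_i|>t]\le2e^{-t}$ we get $|\psi-b|\le d\,\E\|\xi\|_\infty\le\Lambda$. Thus $g\le\OPT_I\le de^{2\Lambda}g$. Define
\[
\Q_I=\{x\ge0:v^\top x\ge g(v)\text{ for all }v>0\}.
\]
This convex set contains $\K_I$. By concavity and homogeneity it contains $\nabla g(v)$ for every $v>0$, and $v^\top\nabla g(v)=g(v)$. So $\REL_I=g$ on positive vectors. Letting $t\downarrow0$ in $v+t\mathbf 1$ extends the formula for $g$ and the gap $de^{2\Lambda}$ to all $v\ge0$, with $\ln0=-\infty$.

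If $b(\ln v)=-\infty$ the value is zero. Otherwise $b(\ln v+d\xi)$ has variance $\poly(d)$, so $\poly(d,1/\epsilon)$ samples estimate $\psi(\ln v)$ to within $\epsilon/2$. The relaxation is therefore tractable.
\end{proof}

\section{Conclusion and Open Problems}

A nearly exact approximation oracle can coexist with an exponential gap for every tractable convex relaxation. Black-box reductions from online learning to approximation therefore solve problems that relaxation cannot, and with signed losses they must remember more than the cumulative loss.

Two questions remain. Does Theorem~\ref{thm:learner} hold when every individual loss vector is non-negative? And does the separation hold for a natural problem without a promise? A candidate is minimum-weight satisfying assignment for monotone circuits, which has a $d$-approximation by thresholding.

\appendix
\section*{\LARGE Appendix}

\section{Proof of Lemma~\ref{lem:locks}}\label{app:locks}

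\begin{proof}
Suppose the conclusion fails for some polynomial $s$ and all large $n$. Then every pair $\Y,\N$ is separated by more than $1/s$ by some test, and hence by one circuit in its support. Comparing the output with a suitable threshold, and negating if necessary, gives a Boolean circuit $\Gamma$ of size $\poly(s)$ with $\E_\Y\Gamma-\E_\N\Gamma\ge\delta:=1/(2s^2)$.

Consider the finite zero-sum game in which one player picks a lock $\phi$ with a key and an empty lock $\phi'$, the other picks a Boolean circuit $\Gamma$ of this size, and the payoff is $\Gamma(\phi)-\Gamma(\phi')$. The expected payoff depends only on the marginals of $\phi$ and $\phi'$, so the value is at least $\delta$. By the minimax theorem, one distribution over circuits has $\E\Gamma(\phi)-\E\Gamma(\phi')\ge\delta$ for all such pairs. By Hoeffding's inequality, some $O(n/\delta^2)$ circuits approximate $\E\Gamma$ to within $\delta/3$ on all $2^n$ inputs. Thresholding their average gives a polynomial-size circuit that accepts uniquely satisfiable formulas and rejects unsatisfiable ones.

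\citet{VV86} give a randomized polynomial-time map that keeps unsatisfiable formulas unsatisfiable and makes satisfiable ones uniquely satisfiable with inverse polynomial probability. Composing it with these circuits, repeating, and fixing the random bits puts SAT in $\mathrm{P/poly}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

We use the following theorem of \citet{GS99}. Given $N$ distinct points of $\mathbb F_q^2$, one can list in time $\poly(N,n,q)$ all polynomials of degree at most $n$ whose graphs contain more than $\sqrt{nN}$ of them.

\begin{proof}
Let $Q_w\in\mathbb F_q[x]$ have the bits of $w$ as its coefficients. For $\beta,\theta\in\mathbb F_q$ put $\chi_{\beta\theta}(y)=((\beta y+\theta)\bmod q)\bmod\rho$. Index the $m=q^3$ columns by triples $(a,\beta,\theta)$, and define
\[
c_\rho(w)_{a\beta\theta}=\chi_{\beta\theta}(Q_w(a)).
\]
Let $\epsilon=1/(8L)\le\Delta/m$. Fix $Z$ and $\tau$, let $Z_{a\beta\theta}\subseteq\Z_\rho$ be the part of $Z$ in column $(a,\beta,\theta)$, and put
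\[
\mathrm{bias}(a,y)=\E_{\beta,\theta}\Big[\mathbf 1\{\chi_{\beta\theta}(y)+\tau\in Z_{a\beta\theta}\}-|Z_{a\beta\theta}|/\rho\Big],
\qquad
Y_a=\{y:\mathrm{bias}(a,y)>\epsilon/2\}.
\]
If $|Z\cap O_\tau(w)|>|Z|/\rho+\Delta$, then the average of $\mathrm{bias}(a,Q_w(a))$ over $a$ exceeds $\epsilon$. Each bias is at most $1$, so $Q_w(a)\in Y_a$ for more than $\epsilon q/2$ values of $a$.

We next bound $|Y_a|$ when $Y_a$ is nonempty. For random $\beta,\theta$ the values $\chi_{\beta\theta}(y)$ are pairwise independent, and their common law is within $\rho/q\le\epsilon/4$ of uniform in $\ell_1$. The variances of the $\rho$ entries of their empirical distribution over $y\in Y_a$ sum to at most $1/|Y_a|$. Averaging the bias over $Y_a$ and applying Cauchy--Schwarz gives $\epsilon/2<\sqrt{\rho/|Y_a|}+\epsilon/4$. Hence $|Y_a|\le16M/\epsilon^2$.

The set $\{(a,y):y\in Y_a\}$ can be computed directly and has $N\le16Mq/\epsilon^2$ points. Since $q\ge64nM/\epsilon^4$, we have $\sqrt{nN}\le\epsilon q/2$, so the Guruswami--Sudan algorithm lists $Q_w$. Repeat for every $\tau$, and keep the listed strings that $Z$ exposes.
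\end{proof}

\end{document}
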